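# Holonomy and Amenability in Equivariant Tracking Control of Fast Trajectories on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial tracking error of a fully actuated mechanical system on a Lie group can be stabilised by energy shaping, but the energy balance does not determine the feedforward. In this paper, we ask which feedforward terms keep the convergence rate away from zero as the reference becomes fast. We fix the gains and confine the reference to a bounded workspace in a connected matrix Lie group. The feedforward may be any passive function of the body velocities and finitely many derivatives of the reference velocity. We show that a local exponential rate independent of speed can be achieved on every bounded workspace if and only if the group is amenable. On a non-amenable group there is a workspace on which the best worst-case rate at speed $\Omega$ is of order $\Omega^{-1}$. Bilinear feedforward terms correspond to left-invariant metric connections, and nonzero curvature forces the order $\Omega^{-2}$. On $\mathbf{SO}(3)$ we find all bilinear terms with a speed-independent rate. One of them is built from the geometric means of the principal moments of inertia.

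## 1 Introduction

A tracking control for a mechanical system usually combines proportional-derivative feedback with a model-based feedforward. Designs that cancel enough of the dynamics to make the error system autonomous converge at a rate independent of the reference [11, 16]. Energy-based designs ask only that an error energy decrease. Bullo and Murray [3] (see also [2]) gave such a design on Riemannian manifolds using the Levi-Civita connection, and proved exponential convergence for references of bounded velocity. An energy argument leaves the gyroscopic forces free. Wensing and Slotine [17] related this freedom to the choice of a metric connection, and showed that the torsion-free choice can limit twisting of trajectories in passivity-based control. Goodman and Jasa [5] modify the metric itself to precondition a tracking control.

Recently, Hampsey, van Goor, Banavar and Mahony [6, 7] showed that the right-invariant, or spatial, error between two Lie-Poisson trajectories obeys Lie-Poisson dynamics with time-varying inertia. They obtained an Equivariant Tracking (EqT) control, which they later applied to a submersible [8]. In [7] they compare it on $\mathbf{SO}(3)$ with the Geometric Tracking (GT) control of [2] and with two variants. The four feedforward terms contribute equally to the Lyapunov derivative, yet give different transients in simulation, and the comparison is left open.

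In this paper, we distinguish such controls by their response to fast references, and we optimise over the feedforward. The group is a connected matrix Lie group, the gains are fixed, and references remain in a bounded workspace. Rates are local exponential rates, in the worst case over references of speed at most $\Omega$. The feedforward must be passive and depend only on body velocity signals (Definition 3.1). Our results are the following.

1. A rate independent of $\Omega$ can be achieved on every bounded workspace exactly when the group is amenable. Otherwise there is a workspace on which the optimal order is $\Omega^{-1}$.
2. For a given bilinear feedforward and workspace, a convexity condition decides whether the rate is bounded below independently of $\Omega$. If the associated connection is curved, the rate has order $\Omega^{-2}$ on every workspace, however small.
3. On $\mathbf{SO}(3)$, the GT feedforward has order $\Omega^{-2}$ on every workspace. The EqT control has a speed-independent rate on a ball exactly when its radius is less than $\pi/2$. We classify the bilinear terms that have such a rate on the whole group.

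For a bilinear feedforward, the linearised error system in a parallel frame is of the kind studied in adaptive control by Morgan and Narendra [12]. They characterised uniform stability by an excitation condition on a given coefficient signal, and the sufficiency argument in Theorem 5.1 is of this type. Here the question is which signals the geometry allows a reference to produce, and whether a feedforward can exclude all the bad ones.

Section 2 fixes notation and recalls the results that we use. Section 3 defines the class of controls, and Section 4 studies fast periodic references. Section 5 treats bilinear feedforward. Section 6 proves the amenability theorem, and Section 7 applies the theory to attitude control.

## 2 Preliminaries

Let $\mathbf G$ be a connected matrix Lie group with identity $I$ and Lie algebra $\mathfrak g$ of dimension $n\ge1$. Let $\mathbb I:\mathfrak g\to\mathfrak g^*$ be a symmetric positive-definite inertia, and write $U\cdot V=\langle\mathbb IU,V\rangle$. Norms, orthogonality and the adjoint $A^\dagger$ of an operator on $\mathfrak g$ refer to this inner product. The dual map is $A^*$ and the identity operator is $1$. We write $a\asymp b$ if $a/b$ lies between positive constants for all large $\Omega$. Positive constants $c,C$ may change from line to line.

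Fix a symmetric positive-definite damping $\mathcal R:\mathfrak g\to\mathfrak g^*$. Fix also a navigation function $\Upsilon:\mathbf G\to[0,\infty)$, that is, a proper Morse function with a unique local minimum, which we take to be $\Upsilon(I)=0$. Set

$$g(Q)=\mathbb I^{-1}\mathrm L_Q^*\,\mathrm d\Upsilon(Q),\qquad K=\mathrm Dg(I),\qquad D=\mathbb I^{-1}\mathcal R .$$

Both $K$ and $D$ are self-adjoint and positive definite.

A connected Lie group is *amenable* if and only if the quotient of its Lie algebra by the solvable radical is of compact type [14, Ch. 3]. Only this algebraic condition is used. Compact groups, solvable groups and $\mathbf{SE}(3)$ are amenable, while $\mathbf{SL}(d,\mathbb R)$ for $d\ge2$ is not. We use the following standard facts [1, Ch. I, §6], [9].

- **(F1)** A real matrix Lie algebra that acts irreducibly is the direct sum of its centre and a semisimple ideal. A connected group with compact semisimple Lie algebra is compact.
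- **(F2)** If $\mathbf G$ is not amenable, then $\mathfrak g$ contains a copy of $\mathfrak{sl}(2,\mathbb R)$. Since $\mathbf G$ is a matrix group, the inclusion integrates to a homomorphism $\iota:\mathbf{SL}(2,\mathbb R)\to\mathbf G$. Every homomorphism $\mathfrak{sl}(2,\mathbb R)\to\mathfrak{so}(n)$ is zero.

We also use an inequality of Davies and Simon [4, Theorem 1]. If $\Phi$ is an operator with $\|\Phi\|\le1$ on an $N$-dimensional inner product space, then for every vector $w$,

$$\operatorname{dist}(1,\operatorname{spec}\Phi)\,\|w\|\le\cot\!\Big(\frac{\pi}{4N}\Big)\|(\Phi-1)w\| .\tag{1}$$

## 3 Passive Feedforward and Error Systems

Consider the controlled Lie-Poisson system, written in terms of the body velocity,

$$\dot Q=QV,\qquad \mathbb I\dot V=\operatorname{ad}_V^*\mathbb IV+\tau .$$

A *reference* is a smooth curve $Q_d:[0,\infty)\to\mathbf G$. It solves these equations for a unique velocity $V_d$ and input $\tau_d$. Following [7], define

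$$Q_E=QQ_d^{-1},\qquad \tilde V=V-V_d,\qquad A=\operatorname{Ad}_{Q_d},\qquad V_E=A\tilde V .$$

We study the controls

$$\tau=\tau_d-\operatorname{ad}^*_{\tilde V}\mathbb IV_d-\operatorname{ad}^*_{V_d}\mathbb I\tilde V-A^*\big(\mathcal RV_E+\mathrm L^*_{Q_E}\mathrm d\Upsilon(Q_E)\big)-\mathbb I\varphi .\tag{2}$$

The choice $\varphi=0$ is the EqT control of [7]. Any change to its feedforward is recorded in $\varphi$, which we call the feedforward for short.

Put $\nu(V)=\mathbb I^{-1}\operatorname{ad}_V^*\mathbb IV$, so that $\nu(V)\cdot V=0$. Substituting (2) gives

$$\dot Q_E=Q_EV_E,\qquad \dot{\tilde V}=\nu(\tilde V)-\varphi-A^\dagger\big(g(Q_E)+DV_E\big).\tag{3}$$

The error energy $\mathcal L=\frac12|\tilde V|^2+\Upsilon(Q_E)$ therefore satisfies

$$\dot{\mathcal L}=-DV_E\cdot V_E-\varphi\cdot\tilde V .\tag{4}$$

**Definition 3.1.** A *passive feedforward* is a continuous $\mathfrak g$-valued function $\varphi(V_d,\dot V_d,\dots,V_d^{(k)};\tilde V)$, for some $k\ge0$, that has a continuous derivative in $\tilde V$ and satisfies $\varphi\cdot\tilde V\ge0$. It is *bilinear* if $\varphi=\Gamma_{V_d}\tilde V$, where the operator $\Gamma_V$ depends linearly on $V$.

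Passivity forces $\varphi=0$ at $\tilde V=0$. Since $\mathcal L$ is proper and non-increasing, solutions of (3) exist for all positive time.

In the bilinear case, replacing $V_d$ by $-V_d$ shows that passivity is equivalent to $\Gamma_V^\dagger=-\Gamma_V$. Thus $\nabla_UV=\Gamma_UV$ defines a left-invariant metric connection (compare [17]), with curvature $[\Gamma_U,\Gamma_V]-\Gamma_{[U,V]}$. The EqT control corresponds to the flat connection $\Gamma=0$. For the Levi-Civita connection, the feedforward terms of (2) sum to $\mathbb I(\dot V_d+\nabla_VV_d)$, which is the GT feedforward.

**Example 3.2 (Bilinear feedforward on $\mathbf{SO}(3)$).** Identify $\mathfrak{so}(3)$ with $\mathbb R^3$ and write $\omega^\times x=\omega\times x$. The matrix $\mathbb I\Gamma_\omega$ is antisymmetric, so $\mathbb I\Gamma_\omega=(M\omega)^\times$ for a unique $M\in\mathbb R^{3\times3}$. Then (2) reads

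$$\tau=\tau^{\rm EqT}-(M\omega_d)\times\tilde\omega .\tag{5}$$

Using $\omega^\times\mathbb I+\mathbb I\omega^\times=((\operatorname{tr}\mathbb I-\mathbb I)\omega)^\times$, the four feedforward terms of [7] correspond to

$$M^{\rm EqT}=0,\quad M^{\rm GT}=\tfrac12\operatorname{tr}\mathbb I-\mathbb I,\quad M^{\rm nog}=-\mathbb I,\quad M^{\rm asym}=\tfrac12(\operatorname{tr}\mathbb I-\mathbb I).$$

For a scalar damping gain, as in the simulations of [7], these give exactly the four controls compared there.

**Definition 3.3.** A *workspace* is a nonempty connected open set $W\subset\mathbf G$ with compact closure. Given a passive feedforward and $0<\Omega\le\infty$, let $\lambda_W(\Omega)$ be the supremum of the $\lambda\ge0$ for which there are $C,\delta>0$ such that

$$\mathcal L(t)\le Ce^{-\lambda t}\mathcal L(0)\qquad(t\ge0)$$

for every reference in $W$ with $|V_d|\le\Omega$ and every initial error with $\mathcal L(0)\le\delta$. The feedforward is *speed-uniform on $W$* if $\lambda_W(\infty)>0$.

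No bound is placed on the acceleration of the reference. The function $\lambda_W$ is non-increasing. The usual cross-term argument [3], given in Appendix A, provides two lower bounds.

**Lemma 3.4.** *Let $W$ be a workspace. Every bilinear feedforward satisfies $\lambda_W(\Omega)\ge c(1+\Omega)^{-2}$ for some $c>0$. The feedforward $\varphi=|V_d|\tilde V$ satisfies $\lambda_W(\Omega)\ge c(1+\Omega)^{-1}$ for some $c>0$.*

## 4 Fast Periodic References

Fix a passive feedforward and a reference in a workspace $W$. Let $\Gamma(t)$ be the derivative of $\varphi$ with respect to $\tilde V$ at $\tilde V=0$. Passivity gives $\Gamma(t)U\cdot U\ge0$ for all $U$. Define the *transport* $H$ by

$$\dot H=-\Gamma(t)H,\qquad H(0)=1 .$$

Then $\|H(t)H(s)^{-1}\|\le1$ for $s\le t$. For a bilinear feedforward, $H$ is parallel transport along $Q_d$. It is then orthogonal and unchanged by reparametrisation.

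**Remark 4.1.** The design in [7] factors the error inertia as $S_t^*\mathbb IS_t$ and applies $\dot S_t^*S_t^{-*}$ to the error momentum, with $S_t=A^{-1}$. For bilinear $\Gamma$, the map $S_t=(AH)^{-1}$ is another factor of the same inertia. It satisfies $S_t^{-1}\dot S_t=A(\Gamma_{V_d}-\operatorname{ad}_{V_d})A^{-1}$, and the same design then yields (2). Choosing $\Gamma$ thus amounts to choosing a square root of the error inertia.

The linearisation of (3) at zero error is

$$\dot q=Av,\qquad \dot v=-\Gamma(t)v-A^\dagger(Kq+DAv).\tag{6}$$

The norm $\|(q,v)\|^2=Kq\cdot q+|v|^2$ does not increase along (6).

Suppose that the reference has period $\varepsilon$ and speed at most $\Omega$. Let $\Phi$ be the period map of (6), and put

$$h=H(\varepsilon),\qquad \bar B=\frac1\varepsilon\int_0^\varepsilon AH\,\mathrm dt .$$

For the initial error $(\exp(sq),sv)$, the ratio $\mathcal L(t)/s^2$ tends to $\frac12\|(q(t),v(t))\|^2$ as $s\to0$. Each estimate in Definition 3.3 therefore passes to (6), and

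$$|\mu|^2\le e^{-\varepsilon\lambda_W(\Omega)}\qquad\text{for every }\mu\in\operatorname{spec}\Phi .\tag{7}$$

The next lemma shows that fast convergence forces the transport around a fast loop to be nearly trivial. Its constants do not depend on the feedforward.

**Lemma 4.2.** *There are constants $C_1,C_2$, depending only on $W,\mathbb I,\Upsilon,\mathcal R$, with the following property. Suppose that $\varepsilon\le1$ and $0<\lambda\le\min\{1,\lambda_W(\Omega)\}$. Then there is an operator $Z$ on $\mathfrak g$ with*

$$\|Z\|\le C_1/\lambda,\qquad\|\bar BZ-1\|\le C_1\varepsilon/\lambda,\qquad\|(h-1)Z\|\le C_1\varepsilon/\lambda .\tag{8}$$

*If also $C_1\varepsilon/\lambda\le\frac12$, then $\bar B$ is invertible and*

$$\|\bar B^{-1}\|\le C_2/\lambda,\qquad\|h-1\|\le C_2\varepsilon/\lambda .\tag{9}$$

*Proof.* Let $w=(q,v)$ be an initial condition for (6). Variation of constants gives $v(t)=H(t)v+O(t\|w\|)$. Hence

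$$(\Phi-1)w=\Big(\varepsilon\bar Bv+O(\varepsilon^2\|w\|),\ (h-1)v+O(\varepsilon\|w\|)\Big).\tag{10}$$

The implied constants do not involve $\Gamma$, because $H(t)H(s)^{-1}$ and the flow of (6) have norm at most one.

By (7), $\operatorname{dist}(1,\operatorname{spec}\Phi)\ge1-e^{-\lambda\varepsilon/2}\ge\lambda\varepsilon/4$. By (1), $\|(\Phi-1)^{-1}\|\le C/(\lambda\varepsilon)$. For $x\in\mathfrak g$, let $Zx$ be the second component of $w=(\Phi-1)^{-1}(\varepsilon x,0)$. Then $\|w\|\le C|x|/\lambda$, and the two components of (10) give (8).

Under the additional assumption, $\|(\bar BZ)^{-1}\|\le2$. Therefore $\bar B^{-1}=Z(\bar BZ)^{-1}$ has norm at most $2C_1/\lambda$, and $Z^{-1}=(\bar BZ)^{-1}\bar B$ has norm at most $2\sup_{Q\in W}\|\operatorname{Ad}_Q\|$. Writing $h-1=(h-1)ZZ^{-1}$ gives (9). ∎

**Lemma 4.3.** *Let the feedforward be bilinear. If some periodic reference in $W$ has $h=1$ and singular $\bar B$, then $\lambda_W(\Omega)\asymp\Omega^{-2}$.*

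*Proof.* By Lemma 3.4 only the upper bound is needed. Rescale time so that the reference has period $\varepsilon=c/\Omega$ and speed at most $\Omega$. This changes neither $h$ nor $\bar B$. With $z=H^{-1}v$ and $B=AH$, system (6) becomes

$$\dot q=Bz,\qquad\dot z=-B^\dagger Kq-B^\dagger DBz .$$

Its coefficients are bounded independently of $\varepsilon$, and its period map is $\Phi$ because $h=1$. Thus

$$\Phi=1+\varepsilon\mathcal A+O(\varepsilon^2),\qquad\mathcal A(q,z)=(\bar Bz,\,-\bar B^\dagger Kq-\bar Dz),$$

where $\bar D>0$ is the mean of $B^\dagger DB$. The operator $\mathcal A$ does not depend on $\varepsilon$. The energy inner product of $\mathcal A(q,z)$ with $(q,z)$ is $-\bar Dz\cdot z$, so

$$\ker\mathcal A=\{(q,0):\bar B^\dagger Kq=0\}\ne\{0\}.$$

Applying (1) to a vector in this kernel gives an eigenvalue $\mu=1+O(\varepsilon^2)$ of $\Phi$. A corresponding complex unit eigenvector $w=(q,z)$ satisfies $\mathcal Aw=O(\varepsilon)$. It therefore lies within $O(\varepsilon)$ of the complexified kernel, so $z=O(\varepsilon)$. Along the solution starting at $w$ we have $\dot z=O(1)$, and hence $z(t)=O(\varepsilon)$ for $0\le t\le\varepsilon$. The energy balance gives

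$$1-|\mu|^2=2\int_0^\varepsilon|D^{1/2}Bz|^2\,\mathrm dt=O(\varepsilon^3).$$

By (7), $\lambda_W(\Omega)=O(\varepsilon^2)$. ∎

## 5 Bilinear Feedforward and Holonomy

Fix a bilinear feedforward, a workspace $W$ and a base point $Q_0\in W$. Let $H_\gamma$ denote parallel transport along a piecewise smooth path $\gamma$. Define the compact convex set

$$\mathcal C_W=\overline{\operatorname{conv}}\,\big\{\operatorname{Ad}_{\gamma(1)}H_\gamma\ :\ \gamma:[0,1]\to W,\ \gamma(0)=Q_0\big\}.\tag{11}$$

**Theorem 5.1.** *For a bilinear feedforward and a workspace $W$, the following are equivalent.*

1. *The feedforward is speed-uniform on $W$.*
2. *$\inf_{\Omega<\infty}\lambda_W(\Omega)>0$.*
3. *Every element of $\mathcal C_W$ is invertible.*

*When they hold, $\delta$ in the speed-uniform estimate may be any positive number such that $I$ is the only critical point in $\{\Upsilon\le\delta\}$, with $C$ and $\lambda>0$ depending on $\delta$. If the relative interior of $\mathcal C_W$ contains a singular operator, then $\lambda_W(\Omega)\asymp\Omega^{-2}$.*

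*Proof.* Clearly 1 implies 2.

*3 implies 1.* Fix $\delta$ as in the statement. Since the minimum is nondegenerate, $\Upsilon\le C|g|^2$ on $\{\Upsilon\le\delta\}$. Take any reference in $W$ and a solution with $\mathcal L(0)\le\delta$. Let $H_0$ be the transport along a path in $W$ from $Q_0$ to $Q_d(0)$. Put $\tilde V=HH_0z$ and $B=AHH_0$. Then $B(t)\in\mathcal C_W$ and $|z|=|\tilde V|\le\sqrt{2\delta}$. By (3),

$$\dot z=-B^\dagger g(Q_E)+O(|z|),\qquad\frac{\mathrm d}{\mathrm dt}g(Q_E)=O(|z|),\tag{12}$$

with constants independent of the reference.

Fix $t$ and let $\Delta=\int_t^{t+1}|z|^2$. By (12), $g(Q_E)$ varies by $O(\sqrt\Delta)$ on $[t,t+1]$. Multiply the first equation of (12) by $\psi(s)=6(s-t)(t+1-s)$ and integrate by parts. This gives

$$\Big(\int_t^{t+1}\psi B\,\mathrm ds\Big)^{\!\dagger}g(Q_E(t))=O(\sqrt\Delta).$$

Since $\psi$ is a probability density, the integral lies in $\mathcal C_W$, which is a compact set of invertible operators. Hence $|g(Q_E)|\le C\sqrt\Delta$ throughout $[t,t+1]$. Using (4),

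$$\mathcal L(t+1)\le\int_t^{t+1}\mathcal L\,\mathrm ds\le C\Delta\le C'\big(\mathcal L(t)-\mathcal L(t+1)\big).$$

So $\mathcal L$ contracts by the factor $C'/(1+C')$ in each unit of time.

*2 implies 3.* Call a smooth loop in $W$ based at $Q_0$ a *tour* if it is at rest near its ends and has $h=1$. Repeating a tour gives a periodic reference. Let $\mathcal M\subset\mathcal C_W$ be the set of means $\bar B$ of tours.

The set $\mathcal M$ is convex, since two tours can be rescaled in time and concatenated. Its closure contains each generator in (11): follow $\gamma$, stopping smoothly at any corners, wait for a long time, and retrace $\gamma$. Hence $\overline{\mathcal M}=\mathcal C_W$.

Suppose that $\lambda_W(\Omega)\ge\lambda$ for all finite $\Omega$, where $0<\lambda\le1$. Running a tour fast enough and applying (9) gives $\|\bar B^{-1}\|\le C_2/\lambda$ for every $\bar B\in\mathcal M$. This bound passes to the closure, which proves 3.

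Finally, a convex set contains the relative interior of its closure [15, Theorem 6.3]. A singular operator in the relative interior of $\mathcal C_W$ is therefore the mean of a tour, and Lemma 4.3 applies. ∎

**Corollary 5.2.** *If a bilinear feedforward has nonzero curvature, then $\lambda_W(\Omega)\asymp\Omega^{-2}$ on every workspace. If it is flat, then it is speed-uniform on every sufficiently small ball about any given point.*

*Proof.* The curvature is left-invariant. If it is nonzero, then every neighbourhood of $Q_0$ contains a loop at $Q_0$ with holonomy $h\ne1$ [10, Ch. II]. Prefixing this loop or its reverse to the paths in (11) shows that $\mathcal C_Wh=\mathcal C_W$.

Choose $B$ in the relative interior of $\mathcal C_W$, so that $\mathcal C_W$ contains a relative Frobenius ball about $B$. Since $h$ is orthogonal, $\mathcal C_W$ contains a relative ball of the same radius about each $Bh^k$. Being closed and convex, it also contains one about

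$$\lim_{m\to\infty}\frac1m\sum_{k=0}^{m-1}Bh^k=B\Pi,$$

where $\Pi$ is the orthogonal projection onto $\ker(h-1)\neq\mathfrak g$. The operator $B\Pi$ is singular, so Theorem 5.1 gives the first claim.

If the connection is flat, transport inside a small ball about $Q_0$ depends only on the endpoint, and does so continuously. As the ball shrinks, $\mathcal C_W$ shrinks to the invertible operator $\operatorname{Ad}_{Q_0}$. ∎

**Corollary 5.3.** *The EqT control is speed-uniform on every workspace if and only if every $\operatorname{ad}_V$, $V\in\mathfrak g$, has only real eigenvalues.*

*Proof.* Here $\mathcal C_W=\operatorname{conv}\{\operatorname{Ad}_Q:Q\in\overline W\}$. Suppose that $\operatorname{ad}_V$ has an eigenvalue $a+ib$ with $b\ne0$, and put $Q=\exp(\pi V/b)$. Then $\operatorname{Ad}_Q$ has a negative eigenvalue, so the segment from $1$ to $\operatorname{Ad}_Q$ contains a singular operator. Speed-uniformity fails on any workspace containing $I$ and $Q$.

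Conversely, suppose that all eigenvalues are real. Every nonzero semisimple algebra has an element with a nonzero imaginary adjoint eigenvalue, so $\mathfrak g$ is solvable. By Lie's theorem the operators $\operatorname{Ad}_Q$ are triangular in a common real basis. Their diagonal entries are positive because $\mathbf G$ is connected. Every convex combination is therefore invertible. ∎

## 6 Speed-Uniform Tracking for Lie-Poisson Systems

We now optimise over all passive feedforward terms, bilinear or not.

**Theorem 6.1.** *Let $\mathbf G$ be a connected matrix Lie group, and fix $\mathbb I$, $\Upsilon$ and $\mathcal R$.*

*(a) If $\mathbf G$ is amenable, there is a bilinear feedforward, depending only on $\mathbf G$ and $\mathbb I$, that is speed-uniform on every workspace.*

*(b) If $\mathbf G$ is not amenable, there are a workspace $W$ and constants $C,\Omega_0$ such that every passive feedforward satisfies*

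$$\lambda_W(\Omega)\le C/\Omega\qquad(\Omega_0\le\Omega<\infty).\tag{13}$$

*On this workspace, $\varphi=|V_d|\tilde V$ has $\lambda_W(\Omega)\asymp\Omega^{-1}$, and every bilinear feedforward has $\lambda_W(\Omega)\asymp\Omega^{-2}$.*

The constants in (13) do not depend on the feedforward, so the bound holds even if the feedforward is tuned to $\Omega$.

*Proof of (a).* Choose a maximal chain of ideals $0=\mathfrak g_0\subset\dots\subset\mathfrak g_r=\mathfrak g$. Let $E_j$ be the orthogonal complement of $\mathfrak g_{j-1}$ in $\mathfrak g_j$. With respect to $\mathfrak g=\bigoplus E_j$, the operator $\operatorname{Ad}_Q$ is block triangular. Its diagonal blocks $\pi_j(Q)$ are irreducible representations of $\mathbf G$.

By (F1), $\mathrm d\pi_j(\mathfrak g)=\mathfrak s\oplus\mathfrak z$ with $\mathfrak s$ semisimple and $\mathfrak z$ central. The algebra $\mathfrak s$ is a semisimple quotient of $\mathfrak g$. By amenability it is compact, and it generates a compact group. By Schur's lemma, $\mathfrak z$ and $1$ generate a field isomorphic to $\mathbb R$ or $\mathbb C$. The elements of modulus one in this field form a compact group that commutes with $\mathfrak s$. Hence $\pi_j(\mathbf G)\subset\mathbb R_{>0}\,\mathbf K_j$ for a compact group $\mathbf K_j$.

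Let $S_j$ be the positive square root of the Haar average $\int_{\mathbf K_j}k^\dagger k\,\mathrm dk$, and let $a_j=|\det\pi_j|^{1/\dim E_j}$. Then

$$\rho_j(Q)=a_j(Q)^{-1}S_j\pi_j(Q)S_j^{-1}$$

is an orthogonal representation on $E_j$. Set $\rho=\bigoplus\rho_j$ and $\Gamma=\mathrm d\rho$.

Transport from $Q_0$ to $Q$ is $\rho(Q)^{-1}\rho(Q_0)$. Since $\overline W$ is compact,

$$\mathcal C_W=\operatorname{conv}\{\operatorname{Ad}_Q\rho(Q)^{-1}:Q\in\overline W\}\,\rho(Q_0).$$

Each $\operatorname{Ad}_Q\rho(Q)^{-1}$ is block triangular, with diagonal blocks

$$S_j^{-1}\big(a_j(Q)\,\rho_j(Q)S_j\rho_j(Q)^{-1}\big).$$

The operator in parentheses is self-adjoint and positive definite, and so is every convex combination of such operators. Thus every element of $\mathcal C_W$ is invertible, and Theorem 5.1 applies. ∎

For (b), we show that a rate much larger than $\Omega^{-1}$ would make the transport an approximate orthogonal representation of $\mathbf G$. An argument going back to von Neumann and Wigner [13] makes it approximately trivial on $\mathbf{SL}(2,\mathbb R)$. A steady rotation then contradicts Lemma 4.2.

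*Proof of (b).* Let $\iota$ be as in (F2). Choose a unit generator $\xi$ of $\iota(\mathbf{SO}(2))$ and $T_0>0$ with $\exp(T_0\xi)=I$.

A *move* is a smooth function $u:[0,T]\to\mathfrak g$ with $|u|\le1$ that vanishes near both ends. Its *endpoint* is $Q(T)$, where $\dot Q=Qu$ and $Q(0)=I$. The endpoint of a concatenation $u*u'$ is the product of the endpoints. The points of any compact set are endpoints of moves of bounded duration.

The moves used in Steps 2 and 3 have durations bounded in terms of $n$, $\iota$ and $\mathbb I$ alone. Fix $L\ge T_0$ larger than twice this bound. Let $W$ be the open ball of radius $L+1$ about $I$ in the left-invariant metric defined by $\mathbb I$.

Suppose that (13) fails for all $C$ and $\Omega_0$. Then for each integer $j\ge1$ there are a passive feedforward $\varphi_j$ and a speed $\Omega_j\ge j$ at which its rate is at least $\lambda_j=j/\Omega_j\le1$. Let $H_j(u)$ be the transport of $\varphi_j$ along $V_d(t)=\Omega_ju(\Omega_jt)$. Since $\varphi_j$ does not depend on $Q_d$ or on past values of $V_d$,

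$$H_j(u*u')=H_j(u')H_j(u),\qquad\|H_j(u)\|\le1 .$$

*Step 1: transport depends asymptotically only on the endpoint.* A move with endpoint $I$ and duration $T\le L$ gives a periodic reference in $W$ with $\varepsilon/\lambda_j=T/j$. By (9), $H_j(u)\to1$ uniformly over such moves.

Let $u,u'$ have the same endpoint and durations at most $L/2$, and let $\bar u$ retrace $u$. Then $H_j(\bar u)H_j(u)\to1$ and $H_j(\bar u)H_j(u')\to1$. All factors have norm at most one, so their inverses have norm at most $1+o(1)$. Consequently, uniformly over these moves,

$$H_j(u)-H_j(u')\to0,\qquad\|H_j(u)^{-1}\|\le1+o(1).\tag{14}$$

In particular, every limit of such transports is orthogonal.

*Step 2: transport to a shear tends to the identity.* Write

$$x(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad y(s)=\begin{pmatrix}1&0\\s&1\end{pmatrix},\qquad b_m=\begin{pmatrix}\sqrt m&0\\0&1/\sqrt m\end{pmatrix}.$$

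Then $b_mx(s)=x(s)^mb_m$ and $b_m^{-1}y(s)=y(s)^mb_m^{-1}$. For $|s|\le1$, fix moves of bounded duration to $\iota(x(s))$ and $\iota(y(s))$, and call them *shear moves*.

We claim that $H_j(p_j)\to1$ for every sequence $p_j$ of shear moves. Consider a subsequence along which $H_j(p_j)\to U$. We may assume that all $p_j$ are of type $x$; type $y$ is treated in the same way with $b_m^{-1}$. For $1\le m\le n+1$, fix a move $\beta_m$ to $\iota(b_m)$. Pass to a further subsequence along which $H_j(\beta_m)\to O_m$ for each $m$.

The moves $\beta_m*p_j$ and $p_j^{*m}*\beta_m$ have the same endpoint. By (14), $U$ and $O_m$ are orthogonal and $UO_m=O_mU^m$. Thus $U$ is conjugate to $U^m$ for $1\le m\le n+1$.

If $\zeta\ne1$ were an eigenvalue of $U$, then $\zeta,\dots,\zeta^{n+1}$ would all be eigenvalues. Two of them would coincide, so $\zeta^m=1$ for some $1\le m\le n$. The fixed space of $U^m$ would then be larger than that of $U$, contradicting conjugacy. Hence $U=1$, which proves the claim.

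*Step 3: the feedforward is small along a steady rotation.* A plane rotation through $\theta$ with $|\theta|\le\pi/2$ equals

$$x(-\tan\tfrac\theta2)\,y(\sin\theta)\,x(-\tan\tfrac\theta2).$$

Every point of $\iota(\mathbf{SO}(2))$ is therefore the endpoint of a concatenation of six shear moves.

For $0\le s\le T_0$, consider the move that increases from $0$ to $\xi$, stays at $\xi$ for time $s$, and returns to $0$. Take both ramps to be fixed smooth multiples of $\xi$ that are constant near their ends. The endpoint of this move lies in $\iota(\mathbf{SO}(2))$. Let $\Omega_j\Lambda_j$ be the value of $\Gamma(t)$ for $\varphi_j$ at the constant velocity $\Omega_j\xi$. By (14) and Step 2,

$$H_j^{\rm down}\,e^{-s\Lambda_j}\,H_j^{\rm up}\to1\qquad\text{uniformly in }s\in[0,T_0],$$

where the ramp transports have norm at most one and do not depend on $s$. The case $s=0$ shows that their inverses are bounded. Subtracting that case gives $e^{-s\Lambda_j}\to1$ uniformly in $s$. Since

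$$\Lambda_j\int_0^{T_0}e^{-s\Lambda_j}\,\mathrm ds=1-e^{-T_0\Lambda_j},$$

it follows that $\Lambda_j\to0$.

*Step 4: the contradiction.* The reference $Q_d(t)=\exp(\Omega_jt\xi)$ stays in $W$ and has period $T_0/\Omega_j$. For it,

$$h_j=e^{-T_0\Lambda_j},\qquad\bar B_j=\frac1{T_0}\int_0^{T_0}e^{s\operatorname{ad}_\xi}e^{-s\Lambda_j}\,\mathrm ds .$$

On the copy of $\mathfrak{sl}(2,\mathbb R)$, the operator $\operatorname{ad}_\xi$ has an eigenvalue $i\sigma$ with $\sigma$ real and nonzero, and $e^{i\sigma T_0}=1$. Choose a nonzero complex-valued linear functional $\ell$ on $\mathfrak g$ with $\ell\operatorname{ad}_\xi=i\sigma\ell$. For large $j$, integration gives

$$\ell\bar B_j=T_0^{-1}\,\ell\,(i\sigma-\Lambda_j)^{-1}(h_j-1).\tag{15}$$

Multiply on the right by the operator $Z$ of Lemma 4.2, noting that $\varepsilon/\lambda_j=T_0/j$. By (8), the left side tends to $\ell$ and the right side tends to zero. This contradiction proves (13).

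The claim for $\varphi=|V_d|\tilde V$ follows from (13) and Lemma 3.4. A curved bilinear feedforward is covered by Corollary 5.2. A flat one is a homomorphism $\mathfrak g\to\mathfrak{so}(n)$, so $\Gamma_\xi=0$ by (F2). The steady rotation then has $h=1$, and the computation (15) gives $\ell\bar B=0$. Lemma 4.3 completes the proof. ∎

**Example 6.2 (Coupled inertia on $\mathbf{SE}(3)$).** Order the velocity as $(\omega,v)$ and let $\mathbb I$ have blocks $\mathbb I_{ij}$, with arbitrary coupling such as the added mass in [8]. Then $\mathbb I=S^\top S$ with

$$S=\begin{pmatrix}S_1&0\\S_2^{-1}\mathbb I_{21}&S_2\end{pmatrix},\qquad S_1=(\mathbb I_{11}-\mathbb I_{12}\mathbb I_{22}^{-1}\mathbb I_{21})^{1/2},\qquad S_2=\mathbb I_{22}^{1/2}.$$

Take $\Gamma_{(\omega,v)}=S^{-1}\operatorname{diag}(\omega^\times,\omega^\times)S$, the differential of the orthogonal representation $\rho(R,p)=S^{-1}\operatorname{diag}(R,R)S$. The matrix $\operatorname{Ad}_{(R,p)}\rho(R,p)^{-1}S^{-1}$ is block lower triangular, with positive-definite diagonal blocks $RS_i^{-1}R^\top$. By Theorem 5.1, this feedforward is speed-uniform on every workspace.

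**Remark 6.3.** The obstruction in Theorem 6.1(b) requires that $\varphi$ be independent of $Q_d$. Without this restriction, one can choose an orthogonal $H(Q_d)$ by polar decomposition so that $AH$ is self-adjoint and positive definite, and set $\varphi=-\dot HH^{-1}\tilde V$. The argument following (12) then gives a speed-independent rate on every workspace of every group.

## 7 Attitude Control on SO(3)

We return to the nine-parameter family (5) of Example 3.2.

**Theorem 7.1.** *The control (5) is speed-uniform on $W=\mathbf{SO}(3)$ if and only if*

$$M^\top\mathbb IM=(\det\mathbb I)\,1\qquad\text{and}\qquad M+M^\top\text{ is positive definite}.\tag{16}$$

*For every other $M$, $\lambda_W(\Omega)\asymp\Omega^{-2}$.*

*Proof.* Put $S=\mathbb I^{1/2}$ and $N=SM/\det S$. The identity $S^{-1}x^\times S^{-1}=(Sx)^\times/\det S$ gives

$$S\Gamma_\omega S^{-1}=(N\omega)^\times .$$

The connection is thus flat exactly when $N$ is an endomorphism of the Lie algebra $(\mathbb R^3,\times)$, that is, when $N=0$ or $N\in\mathbf{SO}(3)$. Condition (16) makes $N$ orthogonal and $\det M$ positive, so it implies $N\in\mathbf{SO}(3)$.

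A curved connection is covered by Corollary 5.2. If $N=0$, steady rotation about a unit vector $x$ has $h=1$ and $\bar B=xx^\top$, so Lemma 4.3 applies.

Let $N\in\mathbf{SO}(3)$, so that the first condition in (16) holds. Then $\Gamma_\omega=M\omega^\times M^{-1}$, and transport from $I$ to $R$ is $MR^\top M^{-1}$. Hence

$$\mathcal C_W=\operatorname{conv}\{RMR^\top:R\in\mathbf{SO}(3)\}\,M^{-1}.$$

If $M+M^\top$ is positive definite, every matrix in the convex hull has positive-definite symmetric part and is invertible. Theorem 5.1 then gives speed-uniformity.

Otherwise, $x^\top Mx\le0$ for some unit vector. Since $\det M>0$, the $3\times3$ matrix $M$ has a positive real eigenvalue, so this form also takes a positive value. By continuity, $x^\top Mx=0$ for some unit $x$. Steady rotation about this axis has $h=1$, and $\bar BMx$ is the mean of $R_dMx$, which equals $(x^\top Mx)x=0$. Lemma 4.3 applies. ∎

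The only symmetric solution of (16) is $M_\star=\sqrt{\det\mathbb I}\;\mathbb I^{-1/2}$. In principal axes, with $\mathbb I=\operatorname{diag}(J_1,J_2,J_3)$,

$$M_\star=\operatorname{diag}\big(\sqrt{J_2J_3},\ \sqrt{J_1J_3},\ \sqrt{J_1J_2}\big),$$

whereas

$$M^{\rm asym}=\operatorname{diag}\Big(\frac{J_2+J_3}2,\ \frac{J_1+J_3}2,\ \frac{J_1+J_2}2\Big).$$

A speed-uniform control is therefore obtained from $\tau^{\rm asym}$ by replacing arithmetic means with geometric means.

**Corollary 7.2.** *Consider the control (5) with any positive-definite inertia.*

1. *The GT and nog feedforward terms have $\lambda_W(\Omega)\asymp\Omega^{-2}$ on every workspace. So does asym, unless $\mathbb I$ is scalar, in which case $M^{\rm asym}=M_\star$.*
2. *Let $W$ be the open ball of rotation angle $r\in(0,\pi]$ about an attitude $R_0$. The EqT control is speed-uniform on $W$ if and only if $r<\pi/2$.*

*Proof.* For item 1, by Corollary 5.2 it suffices to exclude flatness. In principal axes $M$ and $N$ are diagonal, with $N_1=M_1/\sqrt{J_2J_3}$ and cyclically. For nog, $\det N=-1$. For asym, each $N_i\ge1$, and all three equal one only if $\mathbb I$ is scalar.

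For GT, $M_1+M_2=J_3>0$ and cyclically. Thus $N\neq0$ and at most one $N_i$ is negative, so flatness would require $N=1$. But if $J_1$ is the largest moment, then $M_1=\frac12(J_2+J_3-J_1)<\sqrt{J_2J_3}$.

For item 2, $R_0^\top\mathcal C_W$ is the convex hull of the rotations of angle at most $r$. These satisfy $x^\top Rx\ge\cos r$ for unit $x$, so every element of the hull is invertible if $r<\pi/2$. If $r\ge\pi/2$, the hull contains the average of two opposite quarter turns, which is singular. ∎

For sufficiently large speed bounds on a small ball, EqT therefore has a better worst-case rate than GT. Along a steady spin the ordering can be reversed.

**Example 7.3 (Steady spin).** Let $J_1=J_2$ and $R_d=\exp(\Omega te_3^\times)$. Take the Hessian of $\Upsilon$ at $I$ and the damping to be scalar matrices $k$ and $d$. For each of the diagonal matrices $M$ above, (6) gives the following equation for the pointing error $\eta=q_1+iq_2$:

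$$J_1\ddot\eta+(d-ia\Omega)\dot\eta+k\eta=0,\qquad a=J_1-M_3 .$$

This is the classical equation of a damped gyroscope. If $a\ne0$, its slow root has real part $-kd/(a\Omega)^2+O(\Omega^{-4})$.

For EqT, $a=J_1$, and for GT, $a=J_3/2$. The GT rate is thus asymptotically $(2J_1/J_3)^2$ times the EqT rate. This factor is at least one for a physical rigid body, which is consistent with the slightly slower EqT response reported in [7]. For $M_\star$ one has $a=0$, and the equation does not contain $\Omega$.

## 8 Conclusion

We have studied how the feedforward in an energy-shaping design with the spatial error affects convergence along fast references in a bounded workspace. Among passive terms that depend only on body velocity signals, a speed-independent rate is available on every workspace exactly when the connected matrix group is amenable. On a non-amenable group there is a workspace on which the optimal order is $\Omega^{-1}$, while bilinear terms achieve only $\Omega^{-2}$. For a given bilinear term, curvature decides speed-uniformity on small workspaces, and the convex set $\mathcal C_W$ decides it in general. When singular operators occur only on the relative boundary of $\mathcal C_W$, the rate tends to zero, but we have not determined its order in general. For attitude tracking on all of $\mathbf{SO}(3)$, the bilinear classification is complete and yields an explicit speed-uniform control.

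## Appendix A. Proof of Lemma 3.4

Let $p=2$ for a bilinear feedforward and $p=1$ for $\varphi=|V_d|\tilde V$. In both cases $|\varphi|\le C|V_d||\tilde V|$. Since $A$ and $A^{-1}$ are bounded on $W$, (4) gives

$$\dot{\mathcal L}\le-c(1+|V_d|)^{2-p}|\tilde V|^2 .$$

For small $\delta$, the coordinate $q=\log Q_E$ is defined on the forward-invariant set $\{\mathcal L\le\delta\}$. On this set $\mathcal L$ is comparable to $|q|^2+|\tilde V|^2$, and

$$q\cdot g(Q_E)\ge c|q|^2,\qquad|\dot q|\le C|\tilde V|,\qquad|\nu(\tilde V)|\le C|\tilde V| .$$

Put $\chi=(A^{-1}q)\cdot\tilde V$. By (3) and Young's inequality,

$$\begin{aligned}\dot\chi&=(A^{-1}\dot q-\operatorname{ad}_{V_d}A^{-1}q)\cdot\tilde V+(A^{-1}q)\cdot(\nu(\tilde V)-\varphi)-q\cdot\big(g(Q_E)+DA\tilde V\big)\\&\le-c|q|^2+C(1+|V_d|)^2|\tilde V|^2 .\end{aligned}$$

Take $\kappa=c_0(1+\Omega)^{-p}$, with $c_0>0$ small and independent of $\Omega$. For $|V_d|\le\Omega$ one then has

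$$|\kappa\chi|\le\tfrac12\mathcal L,\qquad\frac{\mathrm d}{\mathrm dt}(\mathcal L+\kappa\chi)\le-c\kappa\,(\mathcal L+\kappa\chi).$$

Hence $\mathcal L(t)\le3e^{-c\kappa t}\mathcal L(0)$, which gives both bounds. ∎
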